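# SHARP WORST-CASE ERROR OF QUANTILE-TRIMMED PERSISTENT HOMOLOGY DIMENSION IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantile-trimmed persistent homology dimension fits one dimension to each band of minimum spanning tree edge lengths. On a convex polytope, every band is known to be consistent for each fixed density bounded away from zero and infinity. We show that this guarantee is not uniform over such densities, and we find the size of the failure. Let $\Lambda$ bound the ratio of the largest to the smallest density value. Let the sample size tend to infinity first, then the dimension $d$, then $\Lambda$. On the cube, the worst-case error of every fixed band is $(2+o(1))\log\Lambda$, with no growth in $d$. The upper bound holds on every convex body. The lower bound follows from a realization theorem: every profile with values between $d-2\log\Lambda$ and $d+\frac23\log\Lambda$ is produced, to within $o(\log\Lambda)$ on bands of fixed width, by densities that depend on the sample size. The examples are sparse random unions of balls with dense cores. No Lipschitz combination of finitely many bands removes the error.

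## 1 INTRODUCTION

Persistent homology dimension (PHDim) is computed from the rate at which the minimum spanning tree (MST) of a point cloud grows with subsample size. It is used to describe token embeddings and to detect generated text (Tulchinskii et al., 2023). Anonymous (2027) refines it by keeping a quantile band of the edges and fitting one dimension per band. Theorem 1 and Corollary 1 of that paper calibrate the resulting profile: for a density bounded above and below on a $d$-dimensional convex polytope, every band converges to $d$. Differences between bands are then interpreted as finite-sample structure.

The calibration fixes the density before the sample grows, so the required sample size may depend on the density in an unknown way. This leaves two questions. Do the density bounds alone force a flat profile once the sample is large? If not, which profiles can regular data display?

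We study both questions in high dimension, where there is reason to expect instability. With the usual energy exponent, the estimate is the reciprocal of a slope deficit of size $1/d$. A slope error of order $1/d^2$ therefore costs a whole dimension. Nevertheless, the worst-case error stays bounded as $d$ grows. It is determined by the *contrast* $\Lambda$, the permitted ratio between density values. Within a window of width proportional to $\log\Lambda$, however, the shape of the profile is unrestricted.

All results concern independent samples and a proportional grid of subsample sizes. The dimension is large compared with the contrast, and the sample size tends to infinity in each fixed dimension. We prove three things.

1. **A dimension-free error bound.** On any convex body, each fixed band errs by at most $2\log\Lambda+O(1)$. For untrimmed PHDim the bound is $2\log(2\Lambda)+1+o(1)$ (Section 3.2).
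2. **Examples with a prescribed profile.** For large $\Lambda$, any profile with values in $[d-2\log\Lambda,\ d+\frac23\log\Lambda]$ is approximately realized on the cube at every sufficiently large sample size (Section 3.3).
3. **Limits on improvement.** The constant 2 is optimal for every band and every energy exponent. Lipschitz post-processing of finitely many bands still leaves a worst-case error of at least $(\frac43-o(1))\log\Lambda$ (Section 3.4).

## 2 Related Work

**Consistency of MST Dimension.** Steele (1988) and Penrose & Yukich (2003) prove laws of large numbers for MST energies, and Costa & Hero (2004) use such laws to estimate dimension. Anonymous (2027) extends them to quantile bands and is the closest earlier work. Schweinhart (2020) finds the growth exponent for Ahlfors regular measures and constructs a Cantor-type measure whose normalized energy oscillates. That example is singular, whereas each of our densities satisfies the hypotheses of the consistency theorem.

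**Density Effects on Dimension Estimates.** Ong et al. (2026) and Atamanchuk et al. (2023) give graph-based estimators whose limits do not depend on the density. These results also fix the density first. Binnie et al. (2025) survey finite-sample bias, and Capelli (2026) derives sample-size corrections for TwoNN. Quemy (2026) reports that a central hub inflates nearest-neighbour estimates; the cores in our examples use a related mechanism. We know of no earlier determination of the worst-case error over densities of bounded contrast, even for untrimmed PHDim.

**Branching Limits and Entropy Inequalities.** Approximating high-dimensional geometric clusters by branching processes is due to Penrose (1996) in the homogeneous case. We use the multitype processes of inhomogeneous random graph theory (Bollobás et al., 2007). The Gaussian inequality behind Lemma 1 bounds the conserved energy of a Schrödinger bridge by its action; see Conforti & Tamanini (2021). The limiting picture of our cells, a Poisson family of levels with drifted Gaussian increments, is that of Brown & Resnick (1977). We prove the versions we need.

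## 3 Worst-case dimension profiles

### 3.1 The estimator and the density class

Let $\ell_{(1)}\le\dots\le\ell_{(n-1)}$ be the MST edge lengths of $n$ points $X_n$. For $\alpha>0$ and a band $I=[a,b]\subseteq[0,1]$, put

$$S_{\alpha,I}(X_n)=\sum_{i=\lfloor a(n-1)\rfloor+1}^{\lfloor b(n-1)\rfloor}\ell_{(i)}^{\alpha}.$$

We use the protocol of Anonymous (2027, Corollary 1). Fix $\alpha$, an integer $R\ge1$, and a grid $0<t_1<\dots<t_J\le1$ with $J\ge2$. From $N$ independent observations, draw $R$ uniform subsets of each size $n_j=\lfloor t_jN\rfloor$, independently of the data. Let $\overline S_j$ be their mean energy. If $\widehat\beta_I$ is the least-squares slope of $\log\overline S_j$ on $\log n_j$, the estimate is

$$\widehat d_I=\frac{\alpha}{1-\widehat\beta_I}.$$

For a convex body $K\subset\mathbb R^d$, let $\mathcal F(K,\Lambda)$ be the set of probability densities on $K$ with $\sup_K f\le\Lambda\inf_K f$. Write $\langle h\rangle_I=|I|^{-1}\int_Ih$. All thresholds below may depend on $\alpha$ and the grid.

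### 3.2 Profiles stay in a dimension-free window

**Theorem 1 (Uniform description of the profile).** *Fix $\Lambda\ge1$ and $\varepsilon>0$. There is $d_0$ such that the following holds for every $d\ge d_0$ and every convex body $K\subset\mathbb R^d$. There are deterministic functions $\Delta_{f,N}$ on $(0,1)$, not depending on $\alpha$, with*

$$|\Delta_{f,N}(u)|\le B(u):=2\log(2\Lambda)+\log\frac1{1-u},$$

*such that, as $N\to\infty$,*

$$\inf_{f\in\mathcal F(K,\Lambda)}\mathbb P\Big(\big|\widehat d_I-d-\langle\Delta_{f,N}\rangle_I\big|\le\varepsilon\ \text{ for all } I \text{ with } |I|\ge\varepsilon\Big)\to1 .$$

Thus all band errors are averages of one function, and changing the energy exponent has almost no effect. For $I=[0,1]$ the error is at most $2\log(2\Lambda)+1+\varepsilon$. The proof is in Appendices A and B.

### 3.3 Regular densities produce arbitrary profiles

**Theorem 2 (Realization of a prescribed profile).** *Let $h:[0,1]\to[-2,\frac23]$ be measurable and let $0<\varepsilon\le1$. There is $\Lambda_0$ with the following property. For every $\Lambda\ge\Lambda_0$ and all sufficiently large $d$, there are densities $f_N\in\mathcal F([0,1]^d,\Lambda)$ such that, for $N$ samples from $f_N$,*

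$$\mathbb P\Big(\big|\widehat d_I-d-\langle h\rangle_I\log\Lambda\big|\le\varepsilon\log\Lambda\ \text{ for all } I \text{ with } |I|\ge\varepsilon\Big)\to1\qquad(N\to\infty).$$

The profile may rise, fall, oscillate, or be flat at a wrong value. The densities must depend on $N$, because the estimator is consistent for each fixed one. Their support and contrast bound do not change. The proof is in Appendix C.

### 3.4 How far can the consistency guarantee be improved?

For a band $I$ of positive width, let $E_d(\Lambda,I)$ be the infimum of all $e$ such that

$$\sup_{f\in\mathcal F([0,1]^d,\Lambda)}\mathbb P(|\widehat d_I-d|>e)\to0\qquad(N\to\infty).$$

Uniform consistency would mean $E_d(\Lambda,I)=0$.

**Corollary 1 (Sharp worst-case error).** *For each fixed $I$, both $\liminf_{d\to\infty}E_d(\Lambda,I)$ and $\limsup_{d\to\infty}E_d(\Lambda,I)$ equal $(2+o(1))\log\Lambda$ as $\Lambda\to\infty$.*

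*Proof.* Apply Theorem 1, and Theorem 2 with $h\equiv-2$. □

One might hope to correct the error by comparing several bands.

**Corollary 2 (Combining bands).** *Fix bands $I_1,\dots,I_k$ of positive width and constants $C_0,\varepsilon>0$. Let $\Lambda$ be sufficiently large, and let $F:\mathbb R^k\to\mathbb R$ be $C_0$-Lipschitz in the maximum norm; $F$ may depend on $\Lambda$. For infinitely many $d$ there are $f_N\in\mathcal F([0,1]^d,\Lambda)$ for which, with probability tending to one,*

$$|F(\widehat d_{I_1},\dots,\widehat d_{I_k})-d|\ge(\tfrac43-\varepsilon)\log\Lambda .$$

*Proof.* Apply Theorem 2 with accuracy $\varepsilon'\le\min_i|I_i|$ twice. Use $h\equiv\frac23$ in a large dimension $d$, and $h\equiv-2$ in dimension $d'=d+\lceil\frac83\log\Lambda\rceil$. In both cases all $k$ estimates are within $\varepsilon'\log\Lambda+1$ of $v=d+\frac23\log\Lambda$. The number $F(v,\dots,v)$ is at distance at least $\frac43\log\Lambda$ from $d$ or from $d'$. It suffices to take $C_0\varepsilon'\le\varepsilon/2$ and $\Lambda$ large. □

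## 4 What drives the error?

### 4.1 Ball averages change slowly with the radius

Let $T_r$ denote averaging over balls of radius $r$, and let $(\cdot,\cdot)$ be the inner product of $L^2(\mathbb R^d)$. The mass of $B(x,r)$ is proportional to $r^dT_rf(x)$. Any dependence of $T_rf$ on $r$ is therefore read as extra or missing dimension. The next lemma limits this dependence after integration against a nonnegative weight.

**Lemma 1 (Growth of ball averages).** *There is a sequence $\epsilon_d\to0$ with the following property. Let $\varphi,\chi\ge0$ be nonzero, bounded and compactly supported on $\mathbb R^d$. Put $Z(r)=(\varphi,T_r\chi)$ and $Q^2=\|\varphi\|_1\|\varphi\|_\infty\|\chi\|_1\|\chi\|_\infty$. Then*

$$r|Z'(r)|\le 2Z(r)\log\frac{Q}{Z(r)}+\epsilon_dQ .$$

MST quantiles depend on whole clusters, not only on ball masses. In high dimension, however, the first variation of the cluster count has the bilinear form of Lemma 1, with $\varphi$ the density of points in finite clusters (Lemma 3).

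### 4.2 Cells lower the estimate and cores can raise it

A typical point of a high-dimensional ball lies near its boundary. The fraction of $B(x,r)$ that stays inside the ball then decays like $e^{-cr^2}$. On a sparse union of dense balls, $T_rf$ consequently behaves like $\Lambda^{1-r^2}$ for $r\le1$, in suitable units. Its logarithmic derivative at $r=1$ is $-2\log\Lambda$, which explains the sharp constant.

Now give each ball a denser core of negligible mass. Typical points find their neighbours in the core, and enlarging the radius can increase the share of $B(x,r)$ that meets it. This can make the error positive. Theorem 2 places different cell patterns in different slabs of the cube and arranges that each slab supplies its own range of edge ranks.

## 5 Conclusion and Limitations

In high dimension, density bounds confine a PHDim profile to a window of order $\log\Lambda$ around the true dimension. They do not make it flat, however large the sample. A uniform consistency theorem therefore needs a further assumption, such as control of the density at the scale of the edges.

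The results are asymptotic and give no numerical guarantee for samples of a few hundred dependent tokens. The lower bounds require large contrast. The constant 2 is sharp for absolute error and for underestimation; for overestimation we show only that the best constant lies between $\frac23$ and 2. Finally, the lower bounds concern the fitted profile and not all estimators, since in this model the affine span of the data reveals $d$.

# Appendix

## A FROM MST ENERGIES TO BRANCHING PROCESSES

In Appendices A and B, the symbols $O(\cdot)$ and $o(\cdot)$ refer to $d\to\infty$. They may depend on $\Lambda,\alpha,\varepsilon$ and the grid, but not on $K$, $f$ or the sample size. The sample size is taken large after $d$ and $K$ are fixed.

### A.1 Branching quantiles

Dilation does not affect the estimator, so assume that $K$ has volume one. Then $1/\Lambda\le f\le\Lambda$ on $K$; set $f=0$ elsewhere.

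For a bounded symmetric kernel $k\ge0$, let $\mathcal T_x$ be the branching process started at $x$ in which the children of an individual at $y$ form a Poisson process of intensity $k(y,y')f(y')\,dy'$. With $|\mathcal T_x|$ its total size and $1/\infty=0$, define

$$w(k)=\int f(x)\,\mathbb E\frac1{|\mathcal T_x|}\,dx .$$

Let $\omega$ be the volume of the unit ball and put $r_n(\lambda)=(\lambda/(n\omega))^{1/d}$. For $r=r_n(\lambda)$, the operator $\lambda T_r$ has kernel $n\mathbf 1\{|x-y|\le r\}$. Write $w_n(\lambda)$ for the value of $w$ at this kernel. It is nonincreasing in $\lambda$. Considering only the children of the root gives

$$\int fe^{-\lambda T_rf}\le w_n(\lambda)\le\int f\min\Big\{1,\frac1{\lambda T_rf}\Big\}.\tag{1}$$

Call $n$ *large* if the points of $K$ within $r_n(d^3)$ of $\partial K$ have volume at most $d^{-4}/\Lambda$. For such $n$,

$$1-\Lambda\lambda\le w_n(\lambda)\le2\Lambda/\lambda\qquad(\lambda\le d^3).\tag{2}$$

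For $0<u<1$, define

$$\xi_n(u)=\log\inf\{\lambda>0:w_n(\lambda)\le1-u\},\quad\text{clipped to }[-3\log d,\ 3\log d].$$

### A.2 Approximation of the band energy

**Lemma 2 (Energy formula).** *Fix a large $d$ and a body $K$. With probability tending to one as $n\to\infty$, uniformly over $f\in\mathcal F(K,\Lambda)$,*

$$\sup_I\Big|\frac{(n\omega)^{\alpha/d}}{n}S_{\alpha,I}(X_n)-\int_Ie^{\alpha\xi_n(u)/d}\,du\Big|=O(d^{-3}).$$

*Proof.* **Counting edges.** Join sample points at distance at most $r=r_n(\lambda)$, and let $nG(\lambda)+1$ be the number of components. By Kruskal's algorithm, exactly $nG(\lambda)$ MST edges are longer than $r$.

Put $\psi_I(g)=|I\cap(1-g,1]|$, a 1-Lipschitz function. The number of band edges longer than $r$ differs from $n\psi_I(G)$ by at most $\min\{4,nG\}$. Hence the normalized energy equals

$$\int_0^\infty\psi_I(G(\lambda))\,d(\lambda^{\alpha/d})$$

up to an error of at most $\int\min\{4/n,G\}\,d(\lambda^{\alpha/d})$.

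**Concentration and tails.** The number of components is the sum, over vertices, of the reciprocal component size. Since $\mathbb E(1+\mathrm{Bin}(n-1,p))^{-1}\le1/(np)$, we get $\mathbb EG\le\int f/(\lambda T_rf)$.

For $x\in K$ and $r\le\operatorname{diam}K$, convexity gives $|B(x,r)\cap K|\ge(r/\operatorname{diam}K)^d$. For larger $r$ we have $G=0$. Thus $\mathbb EG\le\min\{1,C_{K,\Lambda}/\lambda\}$, which is integrable against $d(\lambda^{\alpha/d})$ when $d>\alpha$.

Adding or deleting a point changes the number of components by at most $3^d$, by a packing bound. The Efron–Stein inequality therefore gives $\operatorname{Var}G(\lambda)\to0$, uniformly in $f$. By dominated convergence, the rounding error and $\int|G-\mathbb EG|\,d(\lambda^{\alpha/d})$ tend to zero in mean. Also $\limsup_n\sup_f\mathbb EG(\lambda)\le\Lambda/\lambda$ for each $\lambda$. The range $\lambda>d^3$ thus contributes $O(d^{-3})$ once $n$ is sufficiently large.

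**Coupling.** Let $\lambda\le d^3$. Replacing the sample by a Poisson process of intensity $nf$ changes $\mathbb EG$ by at most $3^d/\sqrt n$. By Mecke's formula, the expected number of components then equals $n\int f(x)\,\mathbb E|\mathcal C_x|^{-1}dx$, where $\mathcal C_x$ is the cluster of an added point $x$.

Generate $\mathcal T_x$ breadth first, with individuals $x_1,x_2,\dots$. The cluster $\mathcal C_x$ can be generated by the same procedure, discarding each child that lies within $r$ of a previously processed individual. For $i\le d^4$, say that step $i$ *fails* if any of the following occurs:

- a child of $x_i$ lies within $r/2$ of $x_i$;
- two children of $x_i$ lie within $r/2$ of each other;
- a child of $x_i$ lies within $r$ of some $x_l$ born at an earlier step, with $l\le d^4$ and $l\ne i$. The root counts as born at step zero.

Before the first failure, those of $x_1,\dots,x_{d^4}$ already born are more than $r/2$ apart. Two balls of radius $r$ with such centres overlap in a fraction at most $(15/16)^{d/2}$ of their volume. The probability of a failure is therefore at most

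$$d^4\Big[\Lambda\lambda2^{-d}+(\Lambda\lambda)^22^{-d}+d^4\Lambda\lambda(15/16)^{d/2}\Big]\le d^{-4}.$$

Without a failure, $|\mathcal C_x|$ and $|\mathcal T_x|$ are equal or both exceed $d^4$. Hence $|\mathbb EG(\lambda)-w_n(\lambda)|\le3d^{-4}$ for sufficiently large $n$.

**Inversion.** The normalized energy is now $\int_0^{d^3}\psi_I(w_n(\lambda))\,d(\lambda^{\alpha/d})+O(d^{-3})$. For almost every $\lambda\in(d^{-3},d^3)$,

$$\psi_I(w_n(\lambda))=|\{u\in I:e^{\xi_n(u)}>\lambda\}|.$$

For $\lambda<d^{-3}$ the two sides differ by at most $\Lambda d^{-3}$, by (2). Integration finishes the proof. □

### A.3 Changing the kernel

**Lemma 3 (First variation).** *Let $k_s=(1-s)k_0+sk_1$, and let $\eta_s(x)$ be the probability that $\mathcal T_x$ is finite under $k_s$. Identifying kernels with integral operators,*

$$w(k_1)-w(k_0)=-\frac12\int_0^1\big(f\eta_s,\ (k_1-k_0)[f(2-\eta_s)]\big)\,ds .$$

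*Proof.* Put $D(x)=\int k_s(x,y)f(y)\,dy$ and $\pi_l(x)=\mathbb P(|\mathcal T_x|=l)$. The Poisson offspring law gives

$$\pi_l(x_1)=\frac1{(l-1)!}\sum_{\mathfrak t}\int\prod_{\{i,i'\}\in\mathfrak t}k_s(x_i,x_{i'})\prod_{i=1}^le^{-D(x_i)}\prod_{i=2}^lf(x_i)\,dx_i ,$$

where $\mathfrak t$ runs over the trees on $\{1,\dots,l\}$.

Differentiate $l^{-1}\int f\pi_l$ in $s$. Differentiating an exponential marks a vertex. Differentiating a kernel factor marks an edge, whose removal leaves an unordered pair of rooted trees. Consequently,

$$\frac{d}{ds}\frac1l\int f\pi_l=\iint(k_1-k_0)(x,y)\Big[-\pi_l(x)+\frac12\sum_{i=1}^{l-1}\pi_i(x)\pi_{l-i}(y)\Big]f(x)f(y)\,dx\,dy .$$

Multiply by $z^l$ with $0<z<1$, sum over $l$, and integrate in $s$. All series converge absolutely. As $z\uparrow1$, we have $\sum_lz^l\pi_l\uparrow\eta_s\le1$, and bounded convergence gives the formula. □

## B THE UNIFORM UPPER BOUND

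### B.1 Proof of Lemma 1

**Gaussian averages.** Let $P_t$ be convolution with $N(0,t\,\mathrm{Id})$, and put $H(t)=(\varphi,P_t\chi)$. Fix $t$, and write $\varphi_s=P_s\varphi$ and $\chi_s=P_{t-s}\chi$. For every $s\in(0,t)$ we have $H'(t)=-\frac12\int\nabla\varphi_s\cdot\nabla\chi_s$. Averaging over $s$ gives

$$2t|H'(t)|\le\frac12\int_0^t\!\!\int\chi_s\frac{|\nabla\varphi_s|^2}{\varphi_s}+\frac12\int_0^t\!\!\int\varphi_s\frac{|\nabla\chi_s|^2}{\chi_s}.$$

Integration by parts yields $\frac{d}{ds}\int\chi_s\varphi_s\log\varphi_s=-\frac12\int\chi_s|\nabla\varphi_s|^2/\varphi_s$. The first term is therefore

$$\int(P_t\chi)\,\varphi\log\varphi-\int\chi\,(P_t\varphi)\log P_t\varphi\ \le\ H\log\|\varphi\|_\infty-H\log\frac{H}{\|\chi\|_1},$$

by Jensen's inequality. The second term is symmetric. Hence

$$2t|H'(t)|\le2H\log(Q/H).\tag{3}$$

**Ball averages.** Let $U$ be uniform in the unit ball. The density of $\sqrt d\,U_1$ is $p_d(x)\propto(1-x^2/d)_+^{(d-1)/2}$. By dominated convergence, $p_d$ and $(xp_d)'$ converge in $L^1$ to the corresponding Gaussian expressions. The characteristic function $m_d$ of $p_d$ thus satisfies

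$$m_d(s)\to e^{-s^2/2},\qquad sm_d'(s)\to-s^2e^{-s^2/2},$$

uniformly in $s$.

At frequency $y$, the Fourier multipliers of $T_r$ and $P_{r^2/d}$ are $m_d(s)$ and $e^{-s^2/2}$, where $s=r|y|/\sqrt d$. Since $\|\varphi\|_2\|\chi\|_2\le Q$, Plancherel's theorem gives, for $t=r^2/d$,

$$|Z(r)-H(t)|+|rZ'(r)-2tH'(t)|\le o(1)\,Q.$$

Both $Z/Q$ and $H/Q$ lie in $[0,1]$, where $x\log(1/x)$ is uniformly continuous. The lemma follows from (3). □

### B.2 Quantiles change slowly with sample size

**Proposition 1 (Quantile comparison).** *There are functions $e_d\ge0$ on $(0,1)$, depending only on $d,\Lambda,t_1$, with $\int e_d\to0$ and the following property. If $n,n'$ are large and $\theta=|\log(n'/n)|\le\log(2/t_1)$, then*

$$d\,|\xi_{n'}(u)-\xi_n(u)|\le B(u)\,\theta+e_d(u).$$

*Proof.* For $u>1-d^{-3/2}$, clipping bounds the left side by $6d\log d$. The integral of this bound over that range is $o(1)$. So assume $u\le1-d^{-3/2}$.

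Take any $0\le\eta\le1$ with $\int f\eta\ge1-u$, and apply Lemma 1 to $\varphi=f\eta$ and $\chi=f(2-\eta)$. With $f_{\min}=\inf_Kf$,

$$Q^2\le4\Lambda^2f_{\min}^2\|\varphi\|_1 .$$

For radii up to $\max\{r_n(d^3),r_{n'}(d^3)\}$, the boundary layer has mass at most $d^{-4}$. Since $\chi\ge f_{\min}$ on $K$,

$$Z(r)\ge f_{\min}\big(\|\varphi\|_1-d^{-4}\big).$$

Thus $Q/Z\le2\Lambda(1+1/d)(1-u)^{-1/2}$. For these radii, Lemma 1 gives

$$\Big|\frac{d\log Z}{d\log r}\Big|\le B_d:=B(u)+o(1)(1-u)^{-1/2},\tag{4}$$

where the $o(1)$ is uniform in $u$ and $\eta$. In particular, $B_d=O(d^{3/4})$.

Put $\sigma=B_d\theta/(d-B_d)$, so that $\sigma=B_d(\theta+\sigma)/d$. Suppose that $\lambda\le d^2$ and $w_n(\lambda)\le1-u$. Set

$$\lambda'=e^\sigma\lambda,\qquad r=r_n(\lambda),\qquad r'=r_{n'}(\lambda').$$

Then $|\log(r'/r)|\le(\theta+\sigma)/d$. By (4), $\lambda'Z(r')\ge\lambda Z(r)$ for every $\eta$ as above.

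Interpolate between $k_0=\lambda T_r$ and $k_1=\lambda'T_{r'}$. Whenever $w(k_s)\ge1-u$, we have $\int f\eta_s\ge w(k_s)\ge1-u$. By Lemma 3, applied on subintervals, $w(k_s)$ is continuous and cannot increase while it is at least $1-u$. It starts at or below that level, so $w_{n'}(\lambda')\le1-u$.

By (2), the infimum defining $\xi_n(u)$ is below $d^2$. Hence $\xi_{n'}(u)\le\xi_n(u)+\sigma$, and the same holds with $n,n'$ exchanged. Finally, $d\sigma\le B(u)\theta+o(1)(1-u)^{-1/2}$, and $(1-u)^{-1/2}$ is integrable. □

### B.3 Proof of Theorem 1

Let $c_j$ be the least-squares weights for the predictors $\log t_j$, so that $\sum c_j=0$ and $\sum c_j\log t_j=1$. The slope $\sum c_jy_j$ is a convex combination of the quotients $(y_i-y_j)/\log(t_i/t_j)$. Define

$$\Delta^0_N(u)=d\sum_jc_j\,\xi_{n_j}(u).$$

By Proposition 1, for sufficiently large $N$,

$$\int_0^1\big(|\Delta_N^0|-B\big)_+=o(1).\tag{5}$$

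Let $|I|\ge\varepsilon$ and $V_j=\int_Ie^{\alpha\xi_{n_j}/d}$. We have $|\xi_{n_j}|\le3\log d$ and $\int|\xi_{n_j}-\xi_{n_1}|=O(1/d)$. The mean value theorem therefore gives

$$\log\frac{V_j}{V_1}=\frac\alpha d\,\langle\xi_{n_j}-\xi_{n_1}\rangle_I+O(d^{-3}\log d).$$

Each of the $JR$ subsets is an i.i.d. sample, so Lemma 2 holds for all of them simultaneously with probability tending to one. The regression reproduces the term $(1-\alpha/d)\log n_j$ exactly, and its weights tend to $c_j$. Thus

$$1-\widehat\beta_I=\frac\alpha d\Big(1-\frac{\langle\Delta_N^0\rangle_I+o(1)}{d}\Big).$$

By (5), $\langle\Delta^0_N\rangle_I=O(1)$. Taking reciprocals gives

$$\sup_{|I|\ge\varepsilon}\big|\widehat d_I-d-\langle\Delta_N^0\rangle_I\big|=o(1)\tag{6}$$

with probability tending to one as $N\to\infty$, uniformly in $f$. Let $\Delta_{f,N}$ be $\Delta_N^0$ clipped to $[-B,B]$. The theorem follows from (5) and (6). □

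## C CONSTRUCTION OF PRESCRIBED PROFILES

### C.1 Stationary patterns in slabs

A *pattern* is a stationary measurable random function $g$ on $\mathbb R^d$ with finite range of dependence, $\mathbb Eg(0)=1$, and $c\le g\le\Lambda c$ for a constant $c>0$. Let $\widehat{\mathbb E}$ denote expectation weighted by $g(0)$.

Given $g$ and $\tau>0$, run the branching process with offspring intensity $\tau g(y)\mathbf 1\{|x-y|\le r_\tau(\lambda)\}$. Put

$$W^g_\tau(\lambda)=\widehat{\mathbb E}\,|\mathcal T_0|^{-1},\qquad \xi^g_\tau(u)=\log\inf\{\lambda:W^g_\tau(\lambda)\le1-u\},$$

without clipping. As in (1), with $r=r_\tau(\lambda)$,

$$\widehat{\mathbb E}\,e^{-\lambda T_rg(0)}\le W_\tau^g(\lambda)\le\widehat{\mathbb E}\min\Big\{1,\frac1{\lambda T_rg(0)}\Big\}.\tag{7}$$

It follows that

$$\log(u/\Lambda)\le\xi_\tau^g(u)\le\log(\Lambda/(1-u)).\tag{8}$$

Clipping $\xi^g_\tau$, or a bounded shift of it, at $\pm3\log d$ therefore changes it by $O(d^{-3})$ in $L^1$.

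**Lemma 4 (Placing patterns in the cube).** *Fix $d$, patterns $g_1,\dots,g_m$, numbers $\tau_i>0$, and a finite set of values $t\in(0,1]$. Divide $[0,1]^d$ into slabs $K_i$ of volumes $1/(m\mu_i)$. Realizations of the patterns can be chosen for each $N$ so that the densities*

$$f_N(x)\propto\mu_i\,g_i\big((N\mu_i/\tau_i)^{1/d}x\big),\qquad x\in K_i,$$

*satisfy, for each such $t$,*

$$w_{\lfloor tN\rfloor}(\lambda)\to\frac1m\sum_iW^{g_i}_{t\tau_i}(\mu_i\lambda)$$

*at all continuity points of the limit.*

*Proof.* By the law of large numbers for fields of finite range, the normalizing constant tends to one in probability. Dilate $K_i$ by $(N\mu_i/\tau_i)^{1/d}$. The offspring intensity becomes $(1+o(1))t\tau_ig_i$, and the radius tends to $r_{t\tau_i}(\mu_i\lambda)$.

Replacing $1/|\mathcal T_x|$ by $\mathbf 1\{|\mathcal T_x|\le l\}/|\mathcal T_x|$ costs at most $1/l$. The mean of the latter, given the pattern, depends only on a bounded neighbourhood of $x$. By coupling the first $l$ offspring processes, it is continuous in the radius and the intensity factor, uniformly over realizations. The slab boundaries contribute a vanishing amount.

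The same law of large numbers, followed by $l\to\infty$, gives convergence in probability for each $\lambda$. A diagonal choice of realizations gives convergence at every rational $\lambda$, and monotonicity finishes the proof. □

Convergence at continuity points implies convergence of quantiles almost everywhere. Taking $m=1$ thus transfers Proposition 1 to patterns. After enlarging $e_d$ to account for clipping, we have

$$d\,|\xi^g_{t\tau}(u)-\xi^g_\tau(u)|\le B(u)\log(1/t)+e_d(u)\qquad(t_1\le t\le1)\tag{9}$$

for almost every $u$, still with $\int e_d\to0$.

### C.2 Cells with cores

Fix $0<\delta\le1/100$ and $\kappa\in(0,2)$, and write $\Lambda=e^{(1+5\delta)L}$. From now on, $O(\cdot)$ and $o(\cdot)$ refer to $L\to\infty$, with $d$ sufficiently large for each $L$. Put

$$\Gamma(s)=\frac{(\kappa+s)^2}{(\kappa+1)^2s},\qquad h_\kappa=-2\Gamma'(1)=\frac{2(\kappa-1)}{\kappa+1}.$$

Then $\Gamma(1)=1$, and $|\Gamma'|,|\Gamma''|\le1$ for $s\ge1$. As $\kappa$ varies, $h_\kappa$ takes every value in $(-2,\frac23)$.

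Set

$$M=\frac{4L}{(1+\kappa)^2},\qquad\rho=\sqrt{\frac d{2M}},\qquad A_1=e^{(1+\delta)L},\qquad A_0=A_1e^{-M(\kappa/2+\kappa^2/4)}\ge e^{\delta L}.$$

A cell is the function

$$\zeta(x)=\begin{cases}A_1,&|x|\le\rho e^{-\kappa M/d},\\ A_0,&\rho e^{-\kappa M/d}<|x|\le\rho,\\ 0,&|x|>\rho.\end{cases}$$

Let $\Pi$ be a homogeneous Poisson process with an average of $L/A_0$ points per ball of radius $\rho$. Define

$$g_0(x)=1+\max_{p\in\Pi}\zeta(x-p),\qquad g=g_0/\mathbb Eg_0(0).$$

For large $L$ we have $1+A_1\le\Lambda$, so $g$ is a pattern. Let $\tau(s)=s^{-d/2}/\omega$, the intensity for which $r_\tau(1)^2=s$.

**Lemma 5 (Quantiles of the cell pattern).** *We have $\mathbb Eg_0(0)=(1+o(1))L$. There is $\nu_L\to0$ such that, uniformly for $s\in[1,1+\delta]$, $t\in[t_1,1]$ and $u\in[\nu_L,1-\nu_L]$,*

$$\xi^g_{t\tau(s)}(u)=L\big(\Gamma(s)-1-\delta\big)+O(\sqrt L).$$

*Proof.* It suffices to consider $|\log\lambda|\le3L$. For such $\lambda$, the radius $r=r_{t\tau(s)}(\lambda)$ satisfies $r^2\to s$ uniformly as $d\to\infty$.

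**A typical point lies in one cell.** The core occupies a fraction $e^{-\kappa M}$ of its cell. Since $\kappa/2+\kappa^2/4<\kappa$, the sum $\sum_p\zeta(x-p)$ has mean $(1+o(1))L$. This bounds $\mathbb Eg_0(0)$ above by $(1+o(1))L$.

Let $\mathcal G$ be the event that:

- exactly one point $p$ of $\Pi$ lies in $B(0,\rho)$;
- $z:=d\log(|p|/\rho)\ge-\sqrt L$;
- $\sum_{p'\ne p}T_r\zeta(p')\le L^2$.

By Mecke's formula and Markov's inequality,

$$\mathbb P(\mathcal G)\ge\frac L{A_0}\big(1-e^{-\sqrt L}\big)\Big(e^{-L/A_0}-\frac{1+o(1)}L\Big)=(1-o(1))\frac L{A_0}.$$

On $\mathcal G$ we have $g_0(0)\ge A_0$. Hence $\mathbb Eg_0(0)=(1+o(1))L$ and $\widehat{\mathbb P}(\mathcal G)=1-o(1)$. On this event,

$$T_r\zeta(p)\le T_rg_0(0)\le T_r\zeta(p)+L^2+1 .$$

**The contribution of that cell.** Let $U$ be uniform in the unit ball, with first coordinate along $p$. Then

$$d\log\frac{|p+rU|}\rho=z+\frac d2\log\Big(1+\frac{2rU_1}{|p|}+\frac{r^2|U|^2}{|p|^2}\Big).$$

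As $d\to\infty$ this converges in law to $N(z+Ms,\,2Ms)$, uniformly over $z\in[-\sqrt L,0]$ and $s\in[1,1+\delta]$. Gaussian tail estimates show that $p+rU$ lies in the core with probability

$$\exp\Big(-\frac{M(\kappa+s)^2}{4s}+O(\sqrt L)\Big)=e^{-L\Gamma(s)+O(\sqrt L)},$$

and in the cell with probability $e^{-Ms/4+O(\sqrt L)}$.

For $s\ge1$ we have $A_0e^{-Ms/4}\le A_1e^{-L\Gamma(s)}$. Also $A_1e^{-L\Gamma(s)}\ge1$, because $\Gamma(s)\le1+\delta$. Consequently, on $\mathcal G$,

$$\log T_rg(0)=L\big(1+\delta-\Gamma(s)\big)+O(\sqrt L).$$

Apply (7) at $\log\lambda=L(\Gamma(s)-1-\delta)\pm C\sqrt L$, with $C$ sufficiently large. The value of $W^g$ is $1-o(1)$ at the lower point and $o(1)$ at the upper point. This proves the claim. □

### C.3 Choosing the scale of a pattern

Lemma 5 is too coarse to give a slope over one regression grid. We instead average the slope over an exponentially long range of intensities and select a suitable point.

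**Lemma 6 (A scale with the required slope).** *For large $L$ and then large $d$, there is $s\in[1,1+\delta]$ with*

$$\Big|d\sum_jc_j\int_0^1\xi^g_{t_j\tau(s)}(u)\,du-h_\kappa L\Big|\le5\delta L.$$

*Proof.* Put $\Psi(y)=\int_0^1\xi^g_{e^y}(u)\,du$ and $\Sigma(y)=d\sum_jc_j\Psi(y+\log t_j)$. Let $y_0=\log\tau(1+\delta)$ and $y_1=\log\tau(1)$, so that $y_1-y_0=\frac d2\log(1+\delta)$. Lemma 5 and (8) give

$$\Psi(y_1)-\Psi(y_0)=L\big(\Gamma(1)-\Gamma(1+\delta)\big)+o(L).$$

Since $\sum c_j=0$,

$$\frac1d\int_{y_0}^{y_1}\Sigma=\sum_jc_j\Big(\int_{y_1}^{y_1+\log t_j}\Psi-\int_{y_0}^{y_0+\log t_j}\Psi\Big).$$

By (9), $\Psi$ varies by $O(L/d)$ on each of these short intervals. Since $\sum c_j\log t_j=1$, the right side is $\Psi(y_1)-\Psi(y_0)+O(L/d)$. The mean of $\Sigma$ over $[y_0,y_1]$ is therefore

$$\frac{2L\big(\Gamma(1)-\Gamma(1+\delta)\big)}{\log(1+\delta)}+o(L),$$

which is within $4\delta L+o(L)$ of $h_\kappa L$.

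By (9) again, for large $d$ we have $|\Sigma(y)-\Sigma(y')|\le1$ whenever $|y-y'|$ is sufficiently small. Hence $\Sigma$ comes within 1 of its mean somewhere in $[y_0,y_1]$. □

### C.4 Proof of Theorem 2

**Choice of parameters.** Put $\delta=\varepsilon^2/100$. Choose $m\ge1/\delta$ and a step function $\tilde h$ with $\|h-\tilde h\|_1\le\delta$, taking a value $h_i\in(-2,\frac23)$ on $((i-1)/m,i/m]$. Choose $\kappa_i$ with $h_{\kappa_i}=h_i$. Let $g_i$ and $\Gamma_i$ be as in Section C.2, let $s_i$ be given by Lemma 6, and put $\tau_i=\tau(s_i)$.

Define

$$\log\mu_i=L\big(\Gamma_i(s_i)-1-\delta\big)-\delta L\,i/m-\gamma,$$

where $\gamma$ is chosen so that $\sum_i1/(m\mu_i)=1$. Let $f_N$ be the densities of Lemma 4. The numbers $\log\mu_i$ differ by at most $3\delta L$, and the normalizers of the patterns are all $(1+o(1))L$. The contrast of $f_N$ is therefore at most $4e^{(1+4\delta)L}\le\Lambda$.

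**The slabs occupy successive ranks.** Write $x\in(0,1)$ as $x=(i-1+v)/m$ with $0<v<1$, ignoring endpoints, and set

$$Y_j(x)=\xi^{g_i}_{t_j\tau_i}(v)-\log\mu_i .$$

Let $Y_j^*$ be the increasing rearrangement of $Y_j$. By Lemma 4, $\xi_{n_j}$ converges in $L^1$, as $N\to\infty$, to the clipped version of $Y_j^*$. By the remark after (8), for sufficiently large $d$ and $N$,

$$\Big\|\Delta_N^0-d\sum_jc_jY_j^*\Big\|_1\le1.\tag{10}$$

Take a common $\nu_L$ for the $m$ patterns, and let $\mathcal A$ be the set of $x$ with $v\in[\nu_L,1-\nu_L]$. On $\mathcal A$, Lemma 5 gives

$$Y_j(x)=\gamma+\delta L\,i/m+O(\sqrt L).$$

Each $Y_j$ is nondecreasing within a slab, and the gaps $\delta L/m$ exceed the error for large $L$. Thus every $Y_j$ is nondecreasing on $\mathcal A$.

**Removing the rearrangement.** Fix $b\in[0,1]$. Then $\int_0^bY_j^*=\min_{|E|=b}\int_EY_j$. Breaking ties by position, choose a minimizer $E_j$ that meets $\mathcal A$ in an initial segment. It satisfies $|E_j\triangle[0,b]|\le4\nu_L$. Minimality gives

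$$\int_{E_j}(Y_j-Y_1)\le\int_0^b(Y_j^*-Y_1^*)\le\int_{E_1}(Y_j-Y_1).$$

By (9), the integral of $d|Y_j-Y_1|$ over any set of measure at most $4\nu_L$ is $O(\nu_LL+1)=o(L)$. Since $\sum c_j=0$, we obtain, uniformly in $b$,

$$d\sum_jc_j\int_0^bY_j^*=d\sum_jc_j\int_0^bY_j+o(L).\tag{11}$$

**Summing over slabs.** By Lemma 6, each complete interval $((i-1)/m,i/m]$ contributes $(h_i\pm5\delta)L/m$ to the right side of (11). There is at most one incomplete interval. By (9) and the convex-combination property of the slope, it contributes at most $4L/m$ in absolute value. Together with (10), this gives

$$\Big|\int_0^b\Delta_N^0-L\int_0^b\tilde h\Big|\le\big(5\delta+6/m+o(1)\big)L .$$

Now use $1/m\le\delta$, $\|h-\tilde h\|_1\le\delta$ and $\log\Lambda=(1+5\delta)L$. For large $L$,

$$\sup_b\Big|\int_0^b\Delta_N^0-\log\Lambda\int_0^bh\Big|\le25\,\delta\log\Lambda .$$

Every band with $|I|\ge\varepsilon$ therefore satisfies

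$$\big|\langle\Delta_N^0\rangle_I-\langle h\rangle_I\log\Lambda\big|\le\frac{50\delta}{\varepsilon}\log\Lambda=\frac\varepsilon2\log\Lambda .$$

Equation (6) is uniform over $\mathcal F([0,1]^d,\Lambda)$, so it applies to the sequence $f_N$ and completes the proof. □
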